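\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,latexsym}
\newcommand{\ST}{\mathcal{S}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Prob}{\mathrm{Prob}}
\newcommand{\sign}{\mathrm{sign}}
\title{$\ell_1$ Regularization Makes Gradient Descent on a High-Dimensional ReLU Globally Convergent, and $\ell_2$ Regularization Does Not}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study proximal gradient descent from a random initial point on the empirical square loss of one $ReLU$, with $N$ Gaussian samples in dimension $d\gg N$ and a small squared $\ell_1$ or $\ell_2$ penalty. For the standard initialization and $d\geq N^{C_0}$, the two penalties have opposite effects. With $\ell_2$, a constant fraction of the samples is never fitted. With $\ell_1$, the iterates converge to an exact global minimizer. Both statements hold for every teacher with probability tending to one. For a $k$-sparse teacher, $N=o(d)$ and any initialization scale up to the standard one, the $\ell_1$ dynamics has a sharp recovery threshold at $N=4k\log(d/k)$, the same as convex programming. For $k=1$ we show that the loss still has exponentially many bad local minima above this threshold. The dynamics avoids them because thresholding turns the weight vector through many almost orthogonal directions, and each direction gives an inactive sample a new chance to become active.
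\end{abstract}

\section{Introduction}
A basic question about neural networks is when gradient descent reaches the global minimum of a non-convex loss. A single $ReLU$ already contains one of the main obstacles. A sample on which the neuron is inactive contributes no gradient, however large its label is.

Tian \cite{tian} proved that the expected dynamics of this model converges from a small random initial point with probability close to $1/2$. Theorem 5 in Kong \cite{kong} gives a similar bound when a small penalty $\|w\|_1^2$ or $\|w\|_2^2$ is added. There the penalty is a perturbation, and the bound is the same for both choices. Yet Kong reports from simulations that the $\ell_1$ dynamics converges more often. This raises the question of whether a penalty can be the \emph{cause} of global convergence. We answer it for $d\gg N$, where the data do not determine the weights and a penalty is most needed.

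Earlier results in this regime arrange for the samples to be active from the start. Theorem 1 in \cite{dana} uses order $\log N$ neurons, so that each sample activates one of them. Theorem 1 in \cite{lai} treats one neuron, with a data-dependent initial point at which every sample is active. Theorem 3.1 in \cite{solt} recovers a $k$-sparse teacher from $Ck\log(d/k)$ samples with an unspecified constant $C$. It projects on an $\ell_1$ ball of the known radius $\|w^*\|_1$, and its first step, taken from the origin, treats every sample as active. Another approach shows that all stationary points are good \cite{loh,mei,ms}, which Theorem 4 below rules out for our problem.

In this paper about half of the samples are inactive at the start. We prove four results.
\begin{enumerate}
\item With a small $\ell_2$ penalty or none, and $d\geq N^6$, a constant fraction of the samples stays inactive forever and the loss stays bounded away from its minimum (Theorem 1).
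\item With an arbitrarily small $\ell_1$ penalty, the standard initialization and $d\geq N^{C_0}$, the iterates converge to a global minimizer. The teacher need not be sparse (Theorem 2).
\item For $N=o(d)$, the $\ell_1$ dynamics recovers a $k$-sparse teacher if $N\geq(4+\delta)k\log(d/k)$, and does not if $N\leq(4-\delta)k\log(d/k)$ (Theorem 3). Half of the labels are zero, so this is the Donoho--Tanner threshold $2k\log(d/k)$ \cite{dt} for the other half.
\item For $k=1$, exponentially many bad local minima persist strictly above this threshold (Theorem 4).
\end{enumerate}

The two penalties differ because an $\ell_2$ step only rescales $w$, whereas an $\ell_1$ step removes its small entries. As $w$ goes from dense to sparse, its direction is renewed again and again. A sample that is never active has no influence on this path, and it is unlikely to make an obtuse angle with all of it.

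Several ingredients come from earlier work. The fact that a gradient step does not increase the distance to an interpolant is used in \cite{ys,vs}. The persistence of active samples on almost orthogonal data appears in \cite{dana,lai}, and the coordinates of Section 3.2 are similar to the dual variables of \cite{lai}. For exactly orthogonal inputs and no penalty, inactive samples stay inactive \cite{boursier}. Leave-one-out trajectories were used for non-convex problems in \cite{ma}, and the interpolants in Lemma 8 come from the quotient property of Gaussian matrices \cite{woj}.

\section{Preliminary}
Let $X$ be an $N\times d$ matrix with independent rows $x_i\sim\mathcal N(0,I_d)$. Let $w^*$ be a fixed unit vector, $\sigma(r)=\max(r,0)$ and $y=\sigma(Xw^*)$. We write $\|\cdot\|$ for the Euclidean or operator norm. As in \cite{kong}, the loss is
\begin{equation}
E(w)=\frac1{2N}\|\sigma(Xw)-y\|^2+\frac\lambda2R(w),\qquad R(w)=\|w\|_1^2\ \mbox{ or }\ \|w\|^2.
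\end{equation}
Sample $i$ is \emph{positive} if $y_i>0$, and $P$ is the set of positive samples. It is \emph{active} at $w$ if $x_i^\top w>0$, and $D(w)$ is the diagonal $0$--$1$ matrix that marks the active samples. A vector $u$ is an \emph{interpolant} if $\sigma(Xu)=y$. For a set $I$ of samples, $X_I$ consists of the rows in $I$, and $y_I$ is $y$ with the entries outside $I$ set to zero.

Each iteration is a gradient step on the square loss followed by the proximal step of the penalty. With $r^t=Xw^t$ and $f^t=D(w^t)(r^t-y)$,
\begin{equation}
w^{t+1/2}=w^t-\frac\eta NX^\top f^t,\qquad
w^{t+1}=\arg\min_w\left\{\|w-w^{t+1/2}\|^2+\eta\lambda R(w)\right\}.
\end{equation}
In the $\ell_2$ case $w^{t+1}=w^{t+1/2}/(1+\eta\lambda)$. Let $\ST_\tau(a)=\sign(a)\max(|a|-\tau,0)$, applied entrywise. In the $\ell_1$ case
\begin{equation}\label{prox}
w^{t+1}=\ST_{\tau_t}(w^{t+1/2})=w^{t+1/2}-\tau_t\zeta^t,\qquad \tau_t=\eta\lambda\|w^{t+1}\|_1,
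\end{equation}
where $\zeta^t$ is a subgradient of $\|\cdot\|_1$ at $w^{t+1}$. Put $T_t=\tau_0+\cdots+\tau_{t-1}$.

The initial point is $w^0=\rho g/\sqrt d$, where $g\sim\mathcal N(0,I_d)$, $0<\rho\leq1$, and $(g,\rho)$ is independent of $X$. The standard initialization is $\rho=1$. We allow $\rho$ to be random and to depend on $g$. Up to an event of vanishing probability, this includes the uniform distribution on the small ball used in \cite{kong}.

Throughout, $\gamma\in(0,1]$ is fixed and
\begin{equation}\label{regime}
N\to\infty,\qquad \varepsilon:=\sqrt{N/d}\to0,\qquad \eta=\gamma N/d,\qquad 0\leq\lambda\leq\min\{N^{-6},d^{-1}\},
\end{equation}
with $\lambda>0$ in the $\ell_1$ case. Thus $\eta$ is of the order of the inverse curvature $N/\|X\|^2$. The positive constants $c,C$ depend at most on $\gamma$, and we assume that $N$ and $1/\varepsilon$ exceed such a constant. The abbreviation w.h.p.\ means with probability tending to one.

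\section{Theoretical Analysis}
We begin with five lemmas. The first three describe typical data, and the other two show that a positive sample, once active, almost always remains so. Sections 3.2 and 3.3 then decide whether the inactive samples ever become active.

\subsection{Preparation}
Let $\|v\|_{(m)}$ be the Euclidean norm of the $m$ entries of $v$ that are largest in absolute value, and let $\mu_m=\mathbb E\|g\|_{(m)}$.

\medskip
\textbf{Lemma 1}: Let $G$ be an $n\times d$ standard Gaussian matrix.

(a) Let $\Omega$ be a closed subset of the unit sphere and $\omega=\mathbb E\max_{h\in\Omega}g^\top h$. With probability at least $1-2e^{-s^2/2}$, all $h\in\Omega$ satisfy $\sqrt{n-1}-\omega-s\leq\|Gh\|\leq\sqrt n+\omega+s$.

(b) Let $n\leq m\leq d$. With probability at least $1-2e^{-m/2}$, all unit vectors $\nu$ satisfy $\big|\|G^\top\nu\|_{(m)}-\mu_m\big|\leq2\sqrt m$.

(c) $\mu_m^2\leq2m\log(ed/m)$, and $\mu_m^2\geq(2-o(1))m\log(d/m)$ as $d/m\to\infty$.

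\textit{Proof}: Parts (a) and (b) are Gordon's comparison inequalities \cite{gordon85,gordon88} combined with Gaussian concentration. For (c), use $\|g\|_{(m)}^2\leq m\theta^2+\sum_l\sigma(g_l^2-\theta^2)$ with $\theta^2=2\log(d/m)$, and $\Prob\{|g_l|>s\}\leq e^{-s^2/2}$. For the lower bound, fix $a\in(0,2)$. The number of $l$ with $g_l^2>(2-a)\log(d/m)$ is binomial, and its mean divided by $m$ tends to infinity. So it exceeds $m$ w.h.p. $\Box$

\medskip
Taking $m=n$ shows that when $n\to\infty$ and $d/n\to\infty$, w.h.p.
\begin{equation}\label{inradius}
\min_{\|\nu\|=1}\|G^\top\nu\|_\infty\geq(1-o(1))\sqrt{2\log(d/n)}.
\end{equation}
We will use such bounds through the separation theorem: if $B$ is compact and convex and $\max_{u\in B}\nu^\top Gu\geq a$ for all unit $\nu$, then $GB$ contains the centered ball of radius $a$.

\medskip
\textbf{Lemma 2}: Let $Z\sim\mathcal N(0,1)$ and $\Gamma(\theta,\theta')=\mathbb E[\ST_\theta(Z)\ST_{\theta'}(Z)]$. Then $\Gamma(\theta,\theta)\geq c\theta^{-3}e^{-\theta^2/2}$ for $\theta\geq1$. There is an absolute constant $K\geq1$ such that, for $\theta_i=\sqrt{Ki}$ and every $M$, the correlation matrix of $\ST_{\theta_1}(Z),\dots,\ST_{\theta_M}(Z)$ has its eigenvalues in $[0.95,1.05]$.

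\textit{Proof}: Let $\phi$ be the density of $Z$, let $1\leq\theta\leq\theta'$, and put $\Delta=\theta'^2-\theta^2$. Since $\phi(\theta'+s)\leq\phi(\theta')e^{-\theta's}$,
\[
0\leq\Gamma(\theta,\theta')=2\int_0^\infty s(s+\theta'-\theta)\phi(\theta'+s)\,ds\leq2(2+\Delta)\theta'^{-3}\phi(\theta').
\]
Restricting the integral to $s\leq1/\theta$ gives the lower bound on $\Gamma(\theta,\theta)$. So the correlation is at most an absolute constant times $(2+\Delta)e^{-\Delta/4}$. Here $\Delta=K|i-j|$, and for large $K$ the off-diagonal entries of every row sum to at most $0.05$. $\Box$

\medskip
\textbf{Lemma 3}: Let $A=\{i:x_i^\top g>0\}$. The event $\G$ that all of the following hold has probability tending to one.
\begin{itemize}
\item[(G1)] $\|XX^\top/d-I\|\leq5\varepsilon\leq1/2$.
\item[(G2)] $\sqrt d/2\leq\|g\|\leq2\sqrt d$, $|g^\top w^*|\leq\sqrt N$, $\|Xg\|\leq4\sqrt{Nd}$, $\|Xw^*\|\leq2\sqrt N$, and $N^{-3/2}\leq|x_i^\top w^*|\leq N^{1/4}$ for all $i$.
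\item[(G3)] $\|y_A\|^2\geq N/5$, and the cosine of the angle between $y_A$ and $\sigma(Xg)$ is in $[0,1/2]$.
\item[(G4)] $\big|\|X^\top\nu\|_{(m)}-\mu_m\big|\leq2\sqrt m$ and $\|g\|_{(m)}\leq\mu_m+2\sqrt m$ for all $N\leq m\leq d$ and unit $\nu$.
\item[(G5)] $V:=\int_0^\infty\|X\,\sign(\ST_\theta(g))\|\,d\theta\leq C\sqrt{Nd}$.
\item[(G6)] $|\ST_{\theta_i}(g)^\top\ST_{\theta_j}(g)/d-\Gamma(\theta_i,\theta_j)|\leq d^{-1/3}$ for all $i,j\leq\log d$.
\end{itemize}

\textit{Proof}: (G1) and (G4) follow from Lemma 1, and (G2) from elementary Gaussian bounds. Given $g$, the pairs $(x_i^\top w^*,x_i^\top g/\|g\|)$ are i.i.d.\ Gaussian, with correlation $o(1)$ w.h.p. Hence $\|y_A\|^2/N\to1/4$ and the cosine in (G3) tends to $\sqrt2/\pi<1/2$, in probability. By Chebyshev's inequality, each bound in (G6) fails with probability at most $3d^{-1/3}$.

For (G5), let $n(\theta)=\#\{l:|g_l|>\theta\}$ and $F=\int_0^\infty\sqrt{n(\theta)}\,d\theta$. By the Cauchy--Schwarz inequality, w.h.p.
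\[
F^2\leq\int_0^\infty(1+\theta)^2n(\theta)\,d\theta\leq\sum_l(1+|g_l|)^3\leq Cd.
\]
Given $g$, the integrand of $V$ is $\sqrt{n(\theta)}$ times a $\chi_N$ variable. So $V$ has mean at most $\sqrt NF$ and standard deviation at most $F$, and $V\leq2\sqrt NF$ w.h.p. $\Box$

\medskip
On $\G$, the interpolant $u_0=X^\top(XX^\top)^{-1}y$ satisfies $\|u_0\|\leq C\varepsilon$, and so $\|u_0\|_1\leq C\sqrt N$.

\medskip
\textbf{Lemma 4}: Assume (G1) and let $u$ be an interpolant. For any $w^0$ and any $\lambda\geq0$,
\begin{equation}\label{descent}
E(w^{t+1})\leq E(w^t)-\frac{\|w^{t+1}-w^t\|^2}{4\eta},\qquad\|w^{t+1/2}-u\|\leq\|w^t-u\|.
\end{equation}
In the $\ell_1$ case with any $\lambda>0$, the iterates are bounded, and
\begin{equation}\label{evi}
\|w^{t+1}-u\|^2\leq\|w^t-u\|^2+2\tau_t(\|u\|_1-\|w^{t+1}\|_1),\qquad\limsup_{t\to\infty}\|w^t\|_1\leq\|u\|_1.
\end{equation}

\textit{Proof}: Write $\Delta w=w^{t+1}-w^t$. The function $\frac12(\sigma(r)-y_i)^2$ is the sum of $\frac12\sigma(r)^2$, whose derivative is $1$-Lipschitz, and a concave function. So the square loss increases by at most $(f^t)^\top X\Delta w/N+\|X\Delta w\|^2/(2N)$, and the last term is at most $3\|\Delta w\|^2/(4\eta)$. The optimality condition of the proximal step gives
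\[
(f^t)^\top X\Delta w/N+\tfrac\lambda2\left(R(w^{t+1})-R(w^t)\right)\leq-\|\Delta w\|^2/\eta.
\]
This proves the first inequality. Next, $(Xu)_i=y_i$ on $P$, while $(Xu)_i\leq0\leq f_i^t$ off $P$. Therefore $(f^t)^\top(r^t-Xu)\geq\|f^t\|^2$, and
\[
\|w^{t+1/2}-u\|^2\leq\|w^t-u\|^2-\frac\gamma d\left(2-\frac{3\gamma}2\right)\|f^t\|^2.
\]

The first part of (\ref{evi}) follows from the elementary inequality
\begin{equation}\label{elem}
\|a-b\|^2\leq\|a\|^2-2b^\top(a-b)
\end{equation}
with $a=w^{t+1/2}-u$ and $b=\tau_t\zeta^t$. By (\ref{descent}) the iterates are bounded and $\Delta w\to0$, so $\|w^t-u\|^2-\|w^{t+1}-u\|^2\to0$. This difference is at least $2\eta\lambda s^2$ whenever $\|w^{t+1}\|_1\geq\|u\|_1+s$ with $s>0$, which gives the second part. $\Box$

\medskip
Call a positive sample \emph{lost} if, for some $t$, it is active at $w^t$ and inactive at $w^{t+1}$.

\medskip
\textbf{Lemma 5}: Assume (G1) and (G2). For both penalties,
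\begin{equation}\label{rdyn}
r^{t+1}=r^t-\gamma f^t+\gamma e^t,\quad\|e^t\|\leq5\varepsilon\|f^t\|+\frac C{N^2},\quad\|f^t\|\leq C\sqrt d\,\|w^{t+1}-w^t\|+\frac C{N^2}.
\end{equation}
In the $\ell_1$ case $\tau_t\leq C/(N^2d)$. Moreover, $\sum_{i\ \mathrm{lost}}y_i^2\leq C\varepsilon^2N$. If $d\geq N^6$, no sample is lost.

\textit{Proof}: Since $\lambda\leq1/d$, we have $E(w^0)\leq C$. By (\ref{descent}), $\lambda R(w^t)\leq C$ and $\sum_t\|w^{t+1}-w^t\|^2\leq C\varepsilon^2$. Hence $\tau_t\leq C\eta\sqrt\lambda\leq C/(N^2d)$, and for both penalties $\|w^{t+1}-w^{t+1/2}\|\leq C/(N^2\sqrt d)$. Together with (G1), this gives (\ref{rdyn}).

If sample $i$ is lost at step $t$, then $0\geq r_i^{t+1}=(1-\gamma)r_i^t+\gamma(y_i+e_i^t)$, so $y_i\leq|e_i^t|$. At such a step $\|e^t\|\geq N^{-3/2}$. The terms $C/N^2$ can then be absorbed, and $\|e^t\|\leq C\sqrt N\|w^{t+1}-w^t\|$. Summing $\|e^t\|^2$ over these steps gives the bound $C\varepsilon^2N$. For $d\geq N^6$ this is less than $N^{-3}\leq\min_{i\in P}y_i^2$. $\Box$

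\subsection{Failure of Convergence for the $\ell_2$ Regularization Case}
Weight decay erases the initial point, and the weak correlations between the inputs can then activate further samples. We show that this process stops well short of activating all of them.

\medskip
\textbf{Theorem 1}: Let $R(w)=\|w\|^2$ and $d\geq N^6$, with $\lambda=0$ allowed. There is a constant $s>0$ such that w.h.p.\ at least $sN$ samples with $y_i>1$ are never active. Thus w.h.p.\ $\inf_tE(w^t)\geq s/2$, while $\min E\leq C\lambda\varepsilon^2$.

\textit{Proof}: The bound on $\min E$ comes from $u_0$. In the first two steps we work on $\G$.

\emph{Step 1: a cone containing the trajectory.} With $c_t=(1+\eta\lambda)^{-t}$ we have
\[
w^t=c_tw^0+X^\top b^t/d,\qquad b^0=0,\qquad b^{t+1}=(b^t-\gamma f^t)/(1+\eta\lambda).
\]
Let $\Pi$ be the projection on the row space of $X$. A gradient step leaves $(I-\Pi)w$ unchanged, so by (\ref{descent}) it does not increase $\|\Pi w-u_0\|$. A proximal step moves $\Pi w$ toward $0$. Hence $\|\Pi w^t-u_0\|\leq\max\{\|\Pi w^0-u_0\|,\|u_0\|\}\leq C\varepsilon$. It follows that $\|r^t\|$ and $\|b^t\|$ are at most $C\sqrt N$. By (G1),
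\[
\|r^t-c_tr^0-b^t\|_\infty\leq\kappa:=CN^{-2}.
\]
Let $h=\sigma(r^0)$, and let $I_t$ be the set of positive samples that are active at time $t$. By Lemma 5 these sets increase with $t$, and $y_{I_0}=y_A$. We claim that
\begin{equation}\label{claim}
f^t=b^t+c_th-y_{I_t}-\tilde e^t,\qquad\|\tilde e^t\|_\infty\leq2\kappa.
\end{equation}
There are three cases.
\begin{itemize}
\item If $i\in P\setminus I_t$, then $f_i^t=b_i^t=h_i=0$.
\item If $i\in I_t$, then $f_i^t=r_i^t-y_i$, and the claim is immediate when $r_i^0>0$. Otherwise $b_i^{t'}=0$ at the first activation time $t'\leq t$. So $-\kappa<c_{t'}r_i^0\leq c_tr_i^0\leq0$, which suffices.
\item If $i\notin P$, put $a_t=b_i^t+c_th_i$. Then $a_0\geq0$, $r_i^t\leq a_t+\kappa$ and $a_{t+1}=(a_t-\gamma\sigma(r_i^t))/(1+\eta\lambda)$. By induction $a_t\geq-\kappa$, so $f_i^t\leq a_t+\kappa$. Conversely, $f_i^t\geq r_i^t\geq a_t-\kappa$ if $h_i>0$, and $f_i^t\geq0\geq a_t$ if $h_i=0$.
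\end{itemize}
By (\ref{claim}), $(1+\eta\lambda)b^{t+1}=(1-\gamma)b^t+\gamma(y_{I_t}-c_th+\tilde e^t)$. So every iterate is a nonnegative combination of $g$ and the vectors $X^\top(y_{I_t}-c_th+\tilde e^t)$, $t\geq0$.

\emph{Step 2: a large region is never activated.} Fix the data, take a new $x\sim\mathcal N(0,I_d)$, and put $\xi=Xx/\sqrt d$. Consider the conditions
\[
x^\top w^*>1,\quad x^\top g\leq0,\quad\xi^\top h\geq0,\quad\xi^\top y_A\leq-5\sqrt N,\quad\sup_t\xi^\top(y_{I_t}-y_A)\leq4\sqrt N,\quad\|\xi\|_1\leq N.
\]
By Step 1 they imply that $x^\top w^t\leq0$ for all $t$. The covariance of $(x^\top w^*,x^\top g/\|g\|,\xi)$ differs from the identity by at most $C\varepsilon\sqrt N\to0$ in Frobenius norm. Up to an error $o(1)$ in total variation, we may therefore take this vector to be standard Gaussian.

The third and fourth conditions involve only the entries of $\xi$ in $A$. By (G3), they hold together with probability at least $c$. The fifth involves only the other entries, and has probability at least $3/4$ by Kolmogorov's inequality, since $\|y\|^2\leq4N$. The first two are independent of these, and the last holds w.h.p. So all six hold with probability at least $2s$, for a constant $s>0$.

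\emph{Step 3: the region contains many samples.} Let $W_0=\{x:x^\top w^*>1\}$ and $W_{t+1}=W_t\cap\{x:x^\top w^t\leq0\}$. Let $p_t$ be the Gaussian measure of $W_t$, and $U_t$ the number of samples in $W_t$. Let $\mathcal F_t$ be generated by $(g,\rho)$ and the samples outside $W_t$, with their indices.

The samples in $W_t$ do not contribute to the first $t$ steps, so $w^0,\dots,w^t$ and $W_{t+1}$ are $\mathcal F_t$-measurable. By induction on $t$, given $\mathcal F_t$ these samples are independent Gaussians conditioned on $W_t$. Thus $U_{t+1}$ is conditionally $\mathrm{Binomial}(U_t,p_{t+1}/p_t)$. It follows that
\[
Y_t=(1-s/p_t)^{U_t}\,\mathbf 1\{p_t\geq2s\}
\]
is a nonnegative supermartingale with $\mathbb EY_0\leq(1-s)^N$. On $\G\cap\{\lim U_t\leq sN\}$, Step 2 gives $Y_t\geq2^{-sN}$ for all large $t$. By Fatou's lemma this event has probability at most $2^{sN}(1-s)^N\to0$. $\Box$

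\subsection{Global Convergence for the $\ell_1$ Regularization Case}
From now on $R(w)=\|w\|_1^2$ and $\lambda>0$. Call a trajectory \emph{$M$-spread} if it contains $M$ nonzero iterates whose normalizations have a Gram matrix with all eigenvalues in $[0.9,1.1]$.

The \emph{run without $j$} is the iteration with row $j$ deleted and $N,\eta,\lambda,w^0$ unchanged. Let $\G_j$ be the event that the remaining data satisfy (G1), (G2), (G4)--(G6) and $\|y_{A\setminus\{j\}}\|^2\geq N/6$. Then $\G\subset\G_j$, and $\G_j$ is independent of $x_j$. On $\G_j$, Lemmas 4 and 5 apply to the run without $j$.

\medskip
\textbf{Lemma 6}: If the run without $j$ is $M$-spread whenever $\G_j$ holds, then
\[
\Prob\left(\G\cap\{\mbox{sample $j$ is never active}\}\right)\leq0.6^M.
\]

\textit{Proof}: If $j$ is never active, then $f_j^t=0$ for all $t$, so the full run coincides with the run without $j$. Hence $x_j$ has a nonpositive inner product with the $M$ normalized iterates of the latter run. Condition on everything except $x_j$. These inner products form a centered Gaussian vector with density at most $(1.8\pi)^{-M/2}e^{-\|z\|^2/2.2}$. The integral of this bound over an orthant is $2^{-M}(11/9)^{M/2}\leq0.6^M$. $\Box$

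\medskip
The next two lemmas are deterministic. In their proofs $X$, $y$ and $w^t$ refer to the run without $j$. The ratio $\Lambda=\rho/\varepsilon\leq\sqrt d$ compares the size of $w^0$ with that of $u_0$.

\medskip
\textbf{Lemma 7}: There is a constant $\Lambda_0$ such that, on $\G_j$ and for $\Lambda\geq\Lambda_0$, the run without $j$ is $M$-spread with $M=\lfloor K^{-1}\log\Lambda\rfloor$.

\textit{Proof}: We show that $w^t$ follows the thresholded initial point $v^t=\ST_{T_t}(w^0)$, however the active set changes. Put
\[
q^t=X^\top(XX^\top)^{-1}(Xv^t-y),\qquad u^t=v^t-q^t,
\]
so that $Xu^t=y$. The path $T\mapsto X\ST_T(w^0)$ ends at $0$ and has length $\rho V/\sqrt d\leq C\sqrt N$ by (G5). Hence
\begin{equation}\label{tv}
\sup_t\|q^t\|+\sum_t\|q^{t+1}-q^t\|\leq C\varepsilon.
\end{equation}
We have $v^{t+1}=\ST_{\tau_t}(v^t)=v^t-\tau_t\tilde\zeta^t$, where $\tilde\zeta^t$ is a subgradient of $\|\cdot\|_1$ at $v^{t+1}$. Therefore
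\[
w^{t+1}-v^{t+1}+q^t=(w^{t+1/2}-u^t)-\tau_t(\zeta^t-\tilde\zeta^t).
\]
By monotonicity of subgradients, $(\zeta^t-\tilde\zeta^t)^\top(w^{t+1}-v^{t+1})\geq0$. So (\ref{elem}) and (\ref{descent}) give
\[
\|w^{t+1}-v^{t+1}+q^t\|^2\leq\|w^t-u^t\|^2+4\tau_t\sqrt d\,\|q^t\|.
\]
Consequently
\[
\|w^{t+1}-u^{t+1}\|\leq\left(\|w^t-u^t\|^2+C\tau_t\sqrt N\right)^{1/2}+\|q^{t+1}-q^t\|.
\]
We iterate this from $w^0-u^0=q^0$, using $\sqrt{(a+b)^2+z}\leq a+\sqrt{b^2+z}$ for $a,b,z\geq0$. With (\ref{tv}), the result is
\begin{equation}\label{track}
\|w^t-v^t\|\leq C\varepsilon+C\big(T_t\sqrt N\big)^{1/2}.
\end{equation}

Let $\theta=\theta_i$ with $i\leq M$, so that $1\leq\theta^2\leq\log\Lambda$, and put $v_\theta=\rho\ST_\theta(g)/\sqrt d$. By Lemma 2, $\Gamma(\theta,\theta)\geq c\Lambda^{-1/2}(\log\Lambda)^{-3/2}$, whereas the error in (G6) is at most $\Lambda^{-2/3}$. For large $\Lambda$ this gives
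\[
\|v_\theta\|\geq c\rho\Lambda^{-1/4}(\log\Lambda)^{-3/4}.
\]
While $T_t<\rho\theta/\sqrt d$, we have $\|v^t\|\geq\|v_\theta\|$, and the right side of (\ref{track}) is at most $C\rho(\theta/\Lambda)^{1/2}\leq\|v_\theta\|/2$. So $\|w^t\|\geq\|v_\theta\|/2$, and by (\ref{prox}) the increments of $T_t$ are bounded below. Hence there is a first time $t_i$ with $T_{t_i}\geq\rho\theta/\sqrt d$. By Lemma 5 the overshoot is at most $C/(N^2d)$, and it moves $v^{t_i}$ by at most $C\varepsilon$. Therefore
\[
\|w^{t_i}-v_\theta\|\leq C\rho(\theta/\Lambda)^{1/2}\leq C\Lambda^{-1/4}(\log\Lambda)\,\|v_\theta\|.
\]
By this and (G6), the normalized Gram matrix of $w^{t_1},\dots,w^{t_M}$ differs entrywise from the matrix of Lemma 2 by at most $C\Lambda^{-1/6}(\log\Lambda)^{3/2}$. Since $M\leq\log\Lambda$, the difference has operator norm below $0.05$ for $\Lambda\geq\Lambda_0$. $\Box$

\medskip
When $\Lambda$ is bounded, the first gradient step is already comparable to $w^0$ or larger. In this case the penalty thresholds the dense vector that the gradient steps create.

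\medskip
\textbf{Lemma 8}: For all $M$ and $\Lambda_1\geq1$ there is a $K_1$ such that, on $\G_j$ and for $\Lambda\leq\Lambda_1$ and $d\geq K_1N$, the run without $j$ is $M$-spread.

\textit{Proof}: We first bound the iterates from below. Since $f^0=\sigma(r^0)-y_A$ and $\|r^0\|\leq4\Lambda_1\varepsilon\sqrt N$, equation (\ref{rdyn}) gives $\|r^1-\gamma y_A\|\leq C\Lambda_1\varepsilon\sqrt N+CN^{-2}$. Also, $\|\gamma y_A-y\|^2\leq\|y\|^2-\gamma N/6$ and $\lambda\|w^1\|_1^2\leq\|w^1\|^2\leq C\Lambda_1^2\varepsilon^2$. So for large $K_1$ and all $t\geq1$,
\[
\|y\|^2-2\|y\|\|r^t\|\leq2NE(w^t)\leq2NE(w^1)\leq\|y\|^2-\gamma N/7.
\]
Thus $\|r^t\|\geq c\sqrt N$ and $\|w^t\|\geq c\varepsilon$ for all $t\geq1$.

Fix $\beta\in(0,1/2)$, and let $C_\beta$ denote constants that depend on $\beta,\Lambda_1,\gamma$. By Lemma 1(c), for a small $\delta=\delta(\beta)$ and large $K_1$, the integer $m=\lceil\delta d\rceil$ satisfies $m\geq N$ and $\mu_m-2\sqrt m\geq2\sqrt m/\beta$. The set $B=\{u:\|u\|\leq1,\ \|u\|_1\leq\sqrt m\}$ contains all $m$-sparse unit vectors. By (G4), $XB$ contains the ball of radius $2\sqrt m/\beta$. Hence there is a $u$ with
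\[
Xu=y,\qquad\|u\|_1\leq\beta\sqrt N,\qquad\|u\|\leq C_\beta\varepsilon.
\]
By (\ref{evi}) there is a first $t\geq1$ with $\|w^t\|_1\leq2\beta\sqrt N$, and
\[
\|w^{t-1}-u\|^2+2\beta\sqrt N\,T_{t-1}\leq\|w^0-u\|^2\leq C_\beta\varepsilon^2.
\]
One more step, with $\tau_{t-1}\leq C/(N^2d)$, gives $\|w^t\|\leq C_\beta\varepsilon$ and $T_t\leq C_\beta\varepsilon/\sqrt d$.

Summing the iteration, we have $w^t=w^0-\sum_{n<t}\tau_n\zeta^n+X^\top a$ for some vector $a$. The entries of the middle term are at most $T_t$ in absolute value. So $\|X^\top a\|\leq C_\beta\varepsilon$, and $\|a\|\leq C_\beta\varepsilon/\sqrt d$ by (G1). We apply (G4) and Lemma 1(c) to the first and last terms. The unit vector $z_\beta=w^t/\|w^t\|$ then satisfies, for every $N\leq m\leq d$,
\[
\|z_\beta\|_1\leq C\beta\sqrt d,\qquad\|z_\beta\|_{(m)}\leq C_\beta\sqrt{(m/d)\log(ed/m)}.
\]
For $\beta'<\beta$, take $m=\lceil\beta'^2d\rceil$ and separate the $m$ largest entries of $z_\beta$ from the others. For large $K_1$ this gives
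\[
|z_\beta^\top z_{\beta'}|\leq\|z_\beta\|_{(m)}\left(1+\frac{\|z_{\beta'}\|_1}{\sqrt m}\right)\leq C_\beta\,\beta'\sqrt{\log(e/\beta')}.
\]
Choose $\beta_1>\cdots>\beta_M$ successively so that all these bounds are at most $0.1/M$. Then choose $K_1$ large enough for these finitely many values. $\Box$

\medskip
\textbf{Lemma 9}: On $\G$, if all positive samples are active at all large times, then $w^t$ converges to a global minimizer of $E$.

\textit{Proof}: From some time on, the iteration is the proximal gradient method for the convex coercive function
\begin{equation}\label{Eplus}
E_+(w)=\frac1{2N}\sum_{i\in P}(x_i^\top w-y_i)^2+\frac1{2N}\sum_{i\notin P}\sigma(x_i^\top w)^2+\frac\lambda2\|w\|_1^2.
\end{equation}
This method converges to a minimizer when $\eta$ times the Lipschitz constant of the gradient of the smooth part is less than $2$ \cite{cw}. Here the product is at most $3/2$.

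We have $E\leq E_+$, with equality wherever all positive samples are active. At any other point $E\geq N^{-4}/2$, while $E(u_0)\leq CN^{-5}$. So $E=E_+$ at the minimizers of $E$, and every minimizer of $E_+$ minimizes $E$. $\Box$

\medskip
\textbf{Theorem 2}: Let $R(w)=\|w\|_1^2$ and $\lambda>0$. There are an absolute constant $C_0$ and a function $d_0$ such that the following hold for every teacher.

(a) For any $\rho$, the fraction of positive samples that are inactive at infinitely many times tends to zero in probability.

(b) If $\rho^2d\geq N^{C_0}$, then w.h.p.\ $w^t$ converges to a global minimizer of $E$.

(c) If $d\geq d_0(N)$, the conclusion of (b) holds for any $\rho$.

\textit{Proof}: Fix $M$ and put $\Lambda_1=\max\{\Lambda_0,e^{KM}\}$. By Lemmas 7 and 8 there is a $K_2(M)$ such that the hypothesis of Lemma 6 holds for every $\rho$ once $d\geq K_2(M)N$. The expected number of samples that are never active, counted on $\G$, is then at most $0.6^MN$. Since $M$ is arbitrary, this number is $o(N)$ in probability. By Lemma 5, at most $C\varepsilon N$ lost samples have $y_i>\sqrt\varepsilon$. The expected number of samples with $0<y_i\leq\sqrt\varepsilon$ is at most $\sqrt\varepsilon N$. This proves (a).

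For (b), take $C_0=6+5K$. Then $d\geq N^6$, and Lemma 7 gives an $M$-spread run with $M=\lfloor\frac52\log N\rfloor$. For (c), take $M=N$ and $d_0(N)=\max\{N^6,K_2(N)N\}$. In both cases $0.6^MN\to0$, so w.h.p.\ every sample is active at some time. No positive sample is lost, by Lemma 5, and Lemma 9 applies. $\Box$

\medskip
\textbf{Remark}: The proof of (b) does not use the teacher. It works for any fixed labels $y\geq0$ with $\|y\|\leq2\sqrt N$ whose nonzero entries are at least $N^{-3/2}$. Also, the lower bound on $\|w^t\|$ in Lemma 7 gives $t_M\leq1+1/(\eta\lambda)$. So in (b) the iteration is w.h.p.\ a convex one after this many steps, which is polynomial in $d$ for the largest $\lambda$ allowed in (\ref{regime}).

\subsection{The Final Result}
For a sparse teacher, Theorem 2(a) is enough to locate the recovery threshold. No polynomial gap between $d$ and $N$ is needed.

\medskip
\textbf{Theorem 3}: Assume (\ref{regime}), with $R(w)=\|w\|_1^2$, $\lambda>0$ and any $\rho\in(0,1]$. Let $w^*$ have exactly $k=o(d)$ nonzero entries, and fix $\delta>0$.

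(a) If $N\geq(4+\delta)k\log(d/k)$, then w.h.p.\ $w^t$ converges to a global minimizer $\hat w$ of $E$, and $\|\hat w-w^*\|\leq C_\delta\lambda k$.

(b) If $N\leq(4-\delta)k\log(d/k)$, then w.h.p.\ some interpolant $u$ has $\|u\|_1<\|w^*\|_1$. For every $\lambda>0$ and every $w^0$, all limit points of $w^t$ and all global minimizers of $E$ then have $\ell_1$ norm at most $\|u\|_1$. In particular, they do not approach $w^*$ as $\lambda\to0$.

\textit{Proof}: W.h.p.\ $|P|=(1+o(1))N/2$. Given $P$, multiplying the rows of $X_P$ by independent random signs gives a standard Gaussian matrix. It does not change $\|X_Ih\|$ for any $I\subset P$ and any $h$.

(a) Let $\mathcal C$ be the closed cone generated by $\{h:\|w^*+h\|_1\leq\|w^*\|_1\}$. By Proposition 3.10 in \cite{crpw}, its intersection with the unit sphere satisfies
\[
\omega^2\leq2k\log(d/k)+\tfrac54k\leq(1+o(1))\,\frac{2N}{4+\delta}.
\]
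So there is a $c_\delta>0$ such that, for all small fixed $a>0$, w.h.p.\ $\sqrt{|I|-1}-\omega\geq2c_\delta\sqrt N$ whenever $I\subset P$ and $|P\setminus I|\leq aN$. For small $a$, the number of such sets is at most $(e/a)^{aN}\leq e^{c_\delta^2N/4}$. By Lemma 1(a) and a union bound, w.h.p.
\begin{equation}\label{rsv}
c_\delta\sqrt N\|h\|\leq\|X_Ih\|\leq\|Xh\|\leq3\sqrt N\|h\|\qquad\mbox{for all such $I$ and all $h\in\mathcal C$.}
\end{equation}

Let $I$ be the set of positive samples that are active at all large times. By Theorem 2(a), w.h.p.\ $|P\setminus I|\leq aN$. Let $w^*+h$ be a limit point of the iterates. Then $h\in\mathcal C$ by (\ref{evi}) with $u=w^*$. Since $w^{t+1}-w^t\to0$, equation (\ref{rdyn}) gives $\|X_Ih\|\leq CN^{-2}$. By (\ref{rsv}), $\|Xh\|\leq C_\delta N^{-2}<N^{-3/2}$. So every positive sample is active at every limit point. The iterates are bounded, so every positive sample is active at all large times, and Lemma 9 applies.

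For $h=\hat w-w^*$, the inequality $E(\hat w)\leq E(w^*)$ and (\ref{rsv}) now give
\[
c_\delta^2\|h\|^2\leq\lambda\left(\|w^*\|_1^2-\|\hat w\|_1^2\right)\leq2\lambda k\|h\|,
\]
because $\|w^*\|_1\leq\sqrt k$ and $0\leq\|w^*\|_1-\|\hat w\|_1\leq\sqrt k\|h\|$.

(b) Let $b=X_P\,\sign(w^*)$, so that w.h.p.\ $\|b\|=(1+o(1))\sqrt{kN/2}$. Given $P$, the columns of $X_P$ outside the support of $w^*$ form a standard Gaussian matrix. Also $\log(d/N)\geq(1-o(1))\log(d/k)$. By (\ref{inradius}), w.h.p.\ there is an $h'$ supported on these columns with $X_Ph'=b$ and
\[
\|h'\|_1\leq(1+o(1))\,k\sqrt{\frac N{4k\log(d/k)}}<k.
\]
Put $u=w^*+s(h'-\sign(w^*))$. Then $X_Pu=X_Pw^*$. For small $s>0$ the samples outside $P$ remain inactive at $u$, and $\|u\|_1=\|w^*\|_1-s(k-\|h'\|_1)$. The claim about limit points is (\ref{evi}), and the claim about a minimizer $\hat w$ follows from $E(\hat w)\leq E(u)$. $\Box$

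\section{Landscape Results and Analysis}
One might expect the threshold in Theorem 3 to be the point at which bad local minima disappear. The next theorem shows that it is not.

\medskip
\textbf{Theorem 4}: Let $w^*=(1,0,\dots,0)^\top$, $R(w)=\|w\|_1^2$ and $0<\lambda\leq N^{-6}$. There are absolute constants $\alpha>4$ and $c>0$ with the following property. If $4\log d\leq N\leq\alpha\log d$, then w.h.p.\ $E$ has at least $e^{cN}$ local minima with distinct active sets and with $E\geq c$. In contrast, $\min E\leq\lambda/2$.

\textit{Proof}: Write $L=\log d$, and let $X^{(l)}$ be column $l$ of $X$. Put
\[
p=\Prob\{Z\geq8\},\qquad\alpha=4+p,\qquad q=\lfloor pL/18\rfloor,\qquad a=p/200,\qquad H=\{i:y_i\geq8\}.
\]
We condition on the first column. W.h.p.\ it satisfies the bounds on $Xw^*$ in (G2), together with $|H|\geq36q$, $\|y\|^2\leq(2+p)L$ and $\|y_{P\setminus H}\|^2\geq L$.

A random $q$-subset of $H$ shares more than $q/2$ elements with a given one with probability at most $2^q(q/|H|)^{q/2}\leq3^{-q}$. So we can greedily choose a family $\mathcal Q$ of $3^q$ such subsets, with pairwise intersections of size at most $q/2$. Every $Q\in\mathcal Q$ satisfies
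\[
L\leq\|y_{P\setminus Q}\|^2\leq\|y\|^2-64q\leq2(1-p)L.
\]
Put $\nu_Q=y_{P\setminus Q}/\|y_{P\setminus Q}\|$ and
\[
J_Q=\left\{l\geq2:\ |\nu_Q^\top X^{(l)}|\geq(1-a)\sqrt{2L}\right\}.
\]
Let $E_Q$ be the convex function (\ref{Eplus}) with the samples in $Q$ omitted. Among the minimizers of $E_Q$ over vectors supported on $J_Q$, let $w_Q$ be the one of least Euclidean norm. Define two events:
\begin{itemize}
\item $\mathcal A_Q$: $x_i^\top w_Q<0$ for all $i\in Q$.
\item $\mathcal B_Q$: $w_Q$ minimizes $E_Q$ over $\mathbb R^d$, and all samples in $P\setminus Q$ are active at $w_Q$.
\end{itemize}
If both hold, then $E=E_Q+\|y_Q\|^2/(2N)$ near $w_Q$. So $w_Q$ is a local minimum with $E\geq32q/N$, and its set of inactive positive samples is $Q$. We estimate two moments of the number $Y$ of such sets $Q$.

\emph{First moment.} Fix $Q$. W.h.p., uniformly in $Q$, all columns have norm at most $C\sqrt L$, the bound (\ref{inradius}) holds for the columns $l\geq2$, and $\|X^\top\nu_Q\|_\infty\leq\sqrt{2L}$. For the first column we use $\nu_Q^\top X^{(1)}=\|y_{P\setminus Q}\|\leq\sqrt{2(1-p)L}$.

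Let $w$ be any minimizer of $E_Q$ over $\mathbb R^d$. Define $f_i=x_i^\top w-y_i$ on $P\setminus Q$, $f_i=\sigma(x_i^\top w)$ off $P$, and $f_i=0$ on $Q$. Comparison with $w^*$ gives $\|f\|^2\leq N\lambda\leq N^{-5}$. So all of $P\setminus Q$ is active, and $w\neq0$. By optimality, $-X^\top f/(N\lambda\|w\|_1)$ is a subgradient of $\|\cdot\|_1$ at $w$, so $f\neq0$. Put $\nu=-f/\|f\|$ and $\mu=\|X^\top\nu\|_\infty\geq(1-o(1))\sqrt{2L}$. Then $\nu^\top X^{(l)}=\mu\,\sign(w_l)$ on the support of $w$, and
\[
\mu\|w\|_1=\nu^\top Xw=\nu^\top(y_{P\setminus Q}+f)\leq\nu^\top y_{P\setminus Q},\qquad
\sqrt{2L}\,\|w\|_1\geq\nu_Q^\top Xw\geq\|y_{P\setminus Q}\|-\|f\|.
\]
Hence $\nu^\top\nu_Q\geq1-o(1)$. Every $l$ in the support of $w$ therefore has $|\nu_Q^\top X^{(l)}|\geq(1-o(1))\sqrt{2L}$. This excludes $l=1$, so the support lies in $J_Q$. Thus $\Prob(\mathcal B_Q)\to1$.

Both $w_Q$ and $\mathcal B_Q$ are determined by the rows outside $Q$. Given these rows, on $\mathcal B_Q$, the numbers $x_i^\top w_Q$ with $i\in Q$ are independent nondegenerate centered Gaussians. So $\mathbb EY=(1-o(1))(3/2)^q$.

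\emph{Second moment.} Let $Q\neq Q'$ and $\varrho=\nu_Q^\top\nu_{Q'}\geq0$. Then
\[
\varrho^2\leq1-\frac{\|y_{Q'\setminus Q}\|^2}{\|y_{P\setminus Q}\|^2}\leq1-\frac{16q}L,\qquad\mbox{so}\qquad\frac2{1+\varrho}\geq1+\frac{4q}L.
\]
If $l\in J_Q\cap J_{Q'}$, then $|(\nu_Q\pm\nu_{Q'})^\top X^{(l)}|\geq2(1-a)\sqrt{2L}$ for one choice of sign. Hence
\begin{equation}\label{caps}
\Prob\{J_Q\cap J_{Q'}\neq\emptyset\}\leq2\exp\left(L-\frac{2(1-a)^2L}{1+\varrho}\right)\leq2e^{-3q}.
\end{equation}

Take independent random signs $(s_i)_{i\in Q}$ and $(s_i')_{i\in Q'}$. Obtain $X'$ from $X$ by multiplying each entry $(i,l)\in Q\times J_Q(X)$ by $s_i$. Obtain $X''$ from $X'$ by multiplying each entry $(i,l)\in Q'\times J_{Q'}(X')$ by $s_i'$. Since $J_Q$ does not depend on the rows in $Q$, and likewise for $Q'$, all three matrices have the same law.

Suppose that $J_Q$ and $J_{Q'}$ are disjoint for each of the three matrices. Each operation preserves its own index set and changes no column outside it, so it also preserves the other index set. Now $w_Q$ depends only on the entries in columns $J_Q$ and rows outside $Q$, and likewise for $w_{Q'}$. So both vectors are unchanged. The event $\mathcal A_Q\cap\mathcal A_{Q'}$ for $X''$ then forces all $2q$ signs to take values determined by $X$. With (\ref{caps}),
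\[
\Prob(\mathcal A_Q\cap\mathcal A_{Q'})\leq4^{-q}+6e^{-3q}=(1+o(1))4^{-q}.
\]
Therefore $\mathbb EY^2\leq\mathbb EY+(1+o(1))(\mathbb EY)^2$. By Chebyshev's inequality, $Y\geq\frac12(3/2)^q$ w.h.p. $\Box$

\medskip
Three points follow from the four theorems.
$(i)$ For $k=1$ and $(4+\delta)\log d\leq N\leq\alpha\log d$, gradient descent reaches the global minimum of a loss that has exponentially many bad local minima. So Theorem 3 cannot be obtained by showing that all local minima are good. The gap $\alpha-4$ in our proof is very small, and we have not tried to optimize it.
$(ii)$ In the setting of Theorem 2(b), the probability of global convergence tends to $0$ for $\lambda=0$ and to $1$ for every admissible $\lambda>0$. Over an infinite time horizon, a small $\ell_1$ penalty is therefore not a small perturbation of the dynamics.
$(iii)$ The separation agrees in direction with the observation in \cite{kong}. Those simulations have $N>d$, however, so our theorems do not describe them.

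\section{Conclusion and Future Work}
For one $ReLU$ in high dimension, the choice of penalty decides whether randomly initialized gradient descent solves the training problem. Weight decay leaves a constant fraction of the data unfitted. The $\ell_1$ penalty activates these samples, leads to a global minimizer, and recovers a sparse teacher with asymptotically the same number of samples as convex programming.

Our proofs need a small $\lambda$ and $d/N\to\infty$. The exponent $C_0$ is not optimized, and the function $d_0$ that our proof gives for very small initial points grows far faster than any polynomial. It remains to find the smallest dimension at which exact convergence holds for every teacher, and the sample size at which the bad minima of Theorem 4 disappear. It would also be interesting to know whether thresholding revives inactive units in wider networks.

\end{document}
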